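# Degree-Constrained Flows in Acyclic Networks with Rigid Nodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study flows in acyclic networks in which some nodes are *rigid*: they divide their traffic in prescribed proportions. Examples are legacy routers and the chance moves of a finite-horizon Markov decision process. A flow is $d$-furcated if each of the other nodes uses at most $d$ outgoing arcs. Without rigid nodes, Donovan, Shepherd, Vetta and Wilfong proved that this restriction increases the optimal maximum node load by a factor of at most $1+\frac1{d-1}$.

We determine the order of this congestion gap when rigid nodes are present. For every fixed $d\ge2$ it is $\Theta(\log H)$, where $H$ is the depth of the network. For $d=1$ it is at least $H$. So a second outgoing arc gives an exponential improvement, and any fixed number of further arcs gains only a constant factor.

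The upper bound is algorithmic, is independent of the number of nodes, and needs only equal splitting over two arcs. It extends to multiple sinks and, in expectation, to costs. The lower bound holds on networks with at most $H$ nodes in which each rigid node has one outgoing arc or splits equally over two. In these networks every $d$-furcated flow sends half of all the traffic through a single node.

**Keywords:** network flows, bifurcated flows, Markov decision processes, randomised rounding, Lovász local lemma

## 1. INTRODUCTION

We consider routing in a network that is only partly under our control. A *network* is an acyclic digraph $G=(V,A)$ with $n$ nodes and a demand $r_v\ge0$ at each node $v$. Nodes of outdegree zero are *sinks*, and traffic may finish at any of them. (They play the role of the in-neighbours of a single destination.) The *depth* of $G$ is the largest number of nodes on a directed path.

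A *routing* $\pi$ gives each non-sink node $v$ a probability distribution $\pi(v,\cdot)$ on its out-neighbours. Every such node is either *free* or *rigid*. We choose the distribution at a free node, whereas at a rigid node it is part of the input. The *load* of $v$ is
$$f(v)=r_v+\sum_{(u,v)\in A}f(u)\pi(u,v),$$
and the *congestion* is the maximum load over all nodes. A routing, or the flow it induces, is called

- *fractional* if the free nodes are unrestricted;
- *$d$-furcated* if each free node uses at most $d$ arcs (*confluent* when $d=1$);
- *halfluent* if each free node uses one arc or splits equally over two.

An optimal fractional routing can be found by linear programming. The *congestion gap* $\gamma(d,H)$ is the supremum, over networks of depth at most $H$ with nonzero demand, of the optimal $d$-furcated congestion divided by the optimal fractional congestion. We assume $H\ge2$.

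The parameter $d$ models the number of next hops in a routing table. Rigid nodes arise in at least two ways. In a hybrid network, programmable routers work alongside legacy routers whose forwarding is dictated by a conventional protocol [1, 10]. In a finite-horizon Markov decision process, the states at each time are free nodes and the state–action pairs are rigid nodes. A routing is then a Markov policy, and loads are occupancy probabilities.

In both settings, a basic solution of the linear program with a capacity on every node uses at most two arcs per node on average, counting the arcs of a rigid node as one (cf. [3]). We ask what is lost when the number of choices must be small at *every* free node.

### 1.1 Our Results and Previous Work

Suppose first that all nodes are free. Chen, Rajaraman and Sundaram [6] studied confluent flows by letting each node sample one outgoing arc. Chen et al. [5] then showed that the confluent gap is $\Theta(\log n)$. Donovan, Shepherd, Vetta and Wilfong [7] proved that for $d\ge2$ the gap is exactly $1+\frac1{d-1}$. Their proof augments along sawtooth cycles and then redirects excess flow. Both operations change splitting ratios throughout the network, so neither is available at a rigid node.

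Our main result is that, in acyclic networks with rigid nodes,
$$\gamma(d,H)=\Theta(\log H)\qquad\text{for every fixed } d\ge2 .$$
More precisely, for all $d\ge 2$ and $0<\epsilon\le1$,
$$\frac{\log H}{(2d)^{O(d)}}\ \le\ \gamma(d,H)\ \le\ 1+\epsilon+O\!\left(\frac{\log(H/\epsilon)}{\epsilon d}\right).$$
These bounds are Corollaries 5.2 and 4.3. For fixed $d\geq 2$, the gap as a function of $n$ is likewise $\Theta(\log n)$. Thus the bounded gap of [7] depends on having control of the whole network.

On the other hand, a second arc helps greatly however the rigid nodes behave. The trees of [7] show that $\gamma(1,H)\ge H$, while halfluent routings already achieve $O(\log H)$. Also, $O(\epsilon^{-2}\log(H/\epsilon))$ arcs per free node bring the gap down to $1+\epsilon$.

The upper bound comes from a rounding theorem for general packing constraints (Theorem 4.2). In Section 6 we apply it to Markov decision processes. We also apply it to the variants raised at the end of [7], namely multiple sinks, costs, non-uniform capacities and equal splitting. For these it gives logarithmic bounds, with more arcs allowed at heavily loaded nodes in the non-uniform case.

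The closest rounding results treat constraints that are *linear* in the random choices. They include randomised rounding [14], sparse approximation of mixed strategies [2], and path selection with congestion depending only on the path length [9, 11]. Selecting paths does not control outdegrees, and it does not respect rigid nodes. We must sample at the nodes instead, and a load is then a polynomial in the choices whose degree can be as large as $H-1$. We prove a Chernoff bound for these polynomials with no dependence on $H$.

Our proofs draw on three earlier ideas. Variances telescope along a Markov chain, as is well known in reinforcement learning [4]. Our second phase is the partial resampling method of Harris and Srinivasan [9], which builds on Moser and Tardos [13]. Finally, our lower bound follows a branch of a tree chosen in response to the given solution, as does Hoffman's example in discrepancy theory (see [12]).

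### 1.2 Overview of the Algorithm

We start with a fractional routing. In Phase I, each free node samples two outgoing arcs independently and sends half of its load along each. It would be natural to expect errors to compound from layer to layer. However, averaging two samples halves the variance, and a slightly convex potential turns this saving into enough slack to pay for the new randomness. As a result, every load has an exponential tail at any depth.

In Phase II we repair the overloaded nodes. At such a node we sample a few paths in proportion to the flow they deliver there, and the free nodes on those paths choose again. This replaces the $\log n$ of a union bound by $\log H$. To analyse it we need a weighted version of the Chernoff bound, which shows that no single node is responsible for too many overloads.

## 2. THE ALGORITHM: PHASE I - SAMPLING TWO ARCS

Let $\pi$ be a routing with loads $f$. Suppose that each free node $v$ has a positive integer budget $b_v\ge f(v)$. We will divide the load of $v$ into $2b_v$ equal *shares* and send each share along one arc. Several shares may use the same arc. We perform two operations.

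- **Node Splitting.** For each free node $v$, create $b_v$ new free nodes, each with the outgoing arcs and ratios of $v$. Make $v$ a rigid node that splits equally among them. The old loads are unchanged, and the depth at most doubles.
- **Sampling.** Each free node $v$ of the new network independently draws two out-neighbours from $\pi(v,\cdot)$, with replacement. Let $X(v,\cdot)$ give weight $\frac12$ to each draw. At rigid nodes let $X=\pi$.

From here through the proof of Theorem 4.2 we work in the new network, and $H$ denotes its depth. In particular,
$$f(v)\le1\quad\text{for every free node }v.$$

Write $F(v)$ for the load of $v$ under $X$. For a directed path $P=(u_1,\dots,u_l)$ with $l\ge1$, put
$$x_P=r_{u_1}\prod_{i<l}X(u_i,u_{i+1}).$$
Then $F(v)$ is the sum of $x_P$ over the paths ending at $v$. A path repeats no node, so $\mathbb E x_P$ is the same product with $\pi$ in place of $X$. Hence $\mathbb E F(v)=f(v)$.

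A *resource* is a function $c:V\to\mathbb R_{\ge0}$ such that $c(P):=\sum_{v\in P}c(v)\le1$ for every directed path $P$. The indicator $\mathbf 1_v$ of a node is an example. The *usage* of $c$ under $X$ and under $\pi$ is, respectively,
$$L=\sum_v c(v)F(v),\qquad \ell=\sum_v c(v)f(v).$$
In reverse topological order, define
$$z(v)=\sum_wX(v,w)h(w),\qquad h(v)=c(v)+z(v),$$
where $z(v)=0$ at a sink. Thus $h(v)\in[0,1]$ is the expected $c$-weight of a walk that starts at $v$ and follows $X$. Grouping paths by their first node, or cutting them at $v$, gives
$$L=\sum_Px_P\,c(\mathrm{end}\,P)=\sum_vr_vh(v),\qquad \sum_{P\ni v}x_P\,c(\mathrm{end}\,P)=F(v)h(v).\tag{1}$$

## 3. CONCENTRATION INDEPENDENT OF THE DEPTH

We now analyse the routing produced by Phase I. Fix $0<\lambda\le\frac18$ and define, on $[0,1]$,
$$\varphi(y)=\lambda y+4\lambda^2y^2,\qquad \psi(y)=y+y^2 .$$
Both functions are convex and increasing. Their slopes are at most $\lambda':=\lambda(1+8\lambda)\le2\lambda$ and $3$, respectively.

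### 3.1 A Single Node

**LEMMA 3.1.** *Let $q,q'$ be independent and identically distributed in $[0,1]$, and let $z=(q+q')/2$. For every $t\in[0,1]$,*
$$\mathbb E\,e^{t\varphi(z)}\le e^{t\,\mathbb E\varphi(q)}\qquad\text{and}\qquad \mathbb E\big[\psi(z)e^{t\varphi(z)}\big]\le \mathbb E\psi(q)\cdot e^{t\,\mathbb E\varphi(q)} .$$

PROOF. Let $q$ have mean $\mu$ and variance $\sigma^2$, so that $z$ has variance $\sigma^2/2$. Put $Z=t(\varphi(z)-\varphi(\mu))$ and $a=4t\lambda^2\sigma^2$. Then $t\,\mathbb E\varphi(q)=t\varphi(\mu)+a$.

We have $|Z|\le2t\lambda|z-\mu|\le\frac14$. Consequently $\mathbb EZ^2\le 2t^2\lambda^2\sigma^2\le a/2$. Also $\mathbb EZ=a/2$. Therefore
$$\mathbb Ee^Z\le1+\mathbb EZ+\mathbb EZ^2\le e^a,$$
which is the first inequality.

As functions of $z$, $\psi$ and $e^Z$ have Lipschitz constants at most $3$ and $2\lambda e^{1/4}<\frac13$. Their covariance is therefore at most $\mathrm{Var}(z)=\sigma^2/2$. Since $\mathbb E\psi(z)=\mathbb E\psi(q)-\sigma^2/2$, we obtain
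$$\mathbb E[\psi(z)e^Z]\le\Big(\mathbb E\psi(q)-\frac{\sigma^2}2\Big)e^a+\frac{\sigma^2}2\le \mathbb E\psi(q)\,e^a .$$
This is the second inequality. □

### 3.2 Sweeping the Network

**THEOREM 3.2.** *For every resource and every node $u$,*

*(i) $\mathbb E\,e^{\lambda L}\le e^{\lambda'\ell}$;*

*(ii) $\mathbb E\big[z(u)e^{\lambda L}\big]\le3\,\mathbb E[z(u)]\,e^{\lambda'\ell}$.*

PROOF. Take a topological order $v_1,\dots,v_n$ and let $V_i=\{v_{i+1},\dots,v_n\}$. Let $\mathbb E_i$ denote expectation conditional on the draws made in $V_i$. Those draws determine $h$ and $z$ on $V_i$. For $w\in V_i$, put
$$f_i(w)=r_w+\sum_{l\le i}f(v_l)\pi(v_l,w),$$
and note that $f_{i-1}(v_i)=f(v_i)$. Define
$$\Phi_i=\sum_{w\in V_i}f_i(w)\varphi(h(w))+\lambda'\sum_{l\le i}f(v_l)c(v_l).$$
By (1) we have $\Phi_0\ge\lambda L$, and clearly $\Phi_n=\lambda'\ell$.

Let $v=v_i$. Since $\varphi(h(v))\le\varphi(z(v))+\lambda'c(v)$,
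$$\Phi_{i-1}\le\Phi_i+f(v)\Big(\varphi(z(v))-\sum_w\pi(v,w)\varphi(h(w))\Big).\tag{2}$$
If $v$ is a sink, the bracket is zero. If $v$ is rigid, it is at most zero by convexity. If $v$ is free then, under $\mathbb E_i$, $z(v)$ is the average of two independent copies of $q=h(w)$ with $w$ drawn from $\pi(v,\cdot)$. So Lemma 3.1 applies with $t=f(v)$. In every case $\mathbb E_ie^{\Phi_{i-1}}\le e^{\Phi_i}$. Chaining these inequalities proves (i).

For (ii), let $u=v_s$. Let $g(w)$ be the probability that a walk from $u$ following $\pi$ visits $w$, and put $g_i(w)=\sum_{l\le i}g(v_l)\pi(v_l,w)$. For $i<s$ define $\Psi_i=\psi(z(u))$. For $i\ge s$ define
$$\Psi_i=\sum_{w\in V_i}g_i(w)\psi(h(w))+3\sum_{s<l\le i}g(v_l)c(v_l).$$
Then $\Psi_0\ge z(u)$ and $\Psi_n=3\,\mathbb E z(u)$.

We claim that for each $v=v_i$ there is an $R\ge0$, determined by the draws in $V_i$, with
$$\Psi_{i-1}\le R+g(v)\psi(z(v)),\qquad \Psi_i=R+g(v)\sum_w\pi(v,w)\psi(h(w)).\tag{3}$$
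If $i<s$, then $g(v)=0$ and we take $R=\psi(z(u))$. If $i=s$, then $g(v)=1$ and we take $R=0$. If $i>s$, we take
$$R=\sum_{w\in V_i}g_{i-1}(w)\psi(h(w))+3\sum_{s<l\le i}g(v_l)c(v_l),$$
and use $g_{i-1}(v)=g(v)$ together with $\psi(h(v))\le\psi(z(v))+3c(v)$. This proves the claim.

Combining (2) and (3) gives
$$\mathbb E_i\big[\Psi_{i-1}e^{\Phi_{i-1}}\big]\le\Psi_ie^{\Phi_i}.$$
Indeed, at a free node we apply the two inequalities of Lemma 3.1 to the two terms in (3). At any other node, $\Psi_{i-1}\le\Psi_i$ and $\Phi_{i-1}\le\Phi_i$. Chaining again proves (ii). □

By (i) and a union bound, Phase I alone turns a routing of congestion one into a halfluent routing of congestion $O(\log n)$ with high probability. To remove the dependence on $n$, we need the following consequence of (ii).

**COROLLARY 3.3.** *Put $\tau=\lambda(1-\lambda)$. For a resource $c$, put $\Lambda=\tau(1+8\lambda)\ell$. Then $\mathbb Ee^{\tau L}\le e^\Lambda$, and every free node $v$ satisfies*
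$$\mathbb E\big[F(v)h(v)e^{\tau L}\big]\le4\lambda^{-2}\,\mathbb E[h(v)]\,e^{\Lambda}.$$

PROOF. The first bound follows from Theorem 3.2(i) with $\tau$ in place of $\lambda$.

For the second, consider the resource $\tilde c=(1-\lambda)c+\lambda\mathbf 1_v$. It satisfies
$$\lambda\tilde L=\tau L+\lambda^2F(v),\qquad \lambda'\tilde\ell\le\Lambda+2\lambda^2,\qquad \tilde z(v)=(1-\lambda)z(v),$$
where the last equality uses acyclicity. The first relation gives $F(v)e^{\tau L}\le\lambda^{-2}e^{\lambda\tilde L}$. Now write $h(v)=c(v)+z(v)$ and apply both parts of Theorem 3.2 to $\tilde c$. The expectation in question is at most
$$\lambda^{-2}\big(c(v)+3\,\mathbb Ez(v)\big)e^{\Lambda+2\lambda^2}.$$
Finally, $3e^{2\lambda^2}\le4$. □

## 4. THE ALGORITHM: PHASE II - RESAMPLING ALONG PATHS

We first give the form of partial resampling that we need. The argument is that of [9, 13], with the bound on the output distribution as in [8]. We include it for completeness.

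Take finitely many independent random variables with finite ranges, and a finite set $J$ of *labels*. Variables and labels are both called *elements*. There is a finite set of *moves*. A move $B$ has a set $S(B)$, consisting of one label and some variables, and a nonnegative function $Q_B$ of those variables. Put $p_B=\mathbb EQ_B$.

A label is *violated* if the current values $Q_B$ of its moves sum to more than one. The procedure starts from an independent sample of the variables. While some label is violated, it takes the first such label and selects one of its moves $B$ with probability proportional to $Q_B$. It then resamples the variables in $S(B)$.

**LEMMA 4.1.** *Let $\eta>0$, and suppose that every element $e$ satisfies*
$$\sum_{B:\,e\in S(B)}(1+\eta)^{|S(B)|}p_B\le\eta .\tag{4}$$
*Then the expected number of steps is at most $\eta|J|$. Moreover, for any nonnegative function $Y$ of $l$ variables, the expectation of $Y$ at termination is at most $(1+\eta)^l$ times its initial expectation.*

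PROOF. Draw in advance a table of independent values for each variable, to be used in order. The *witness tree* of a step has the move of that step as its root. To build it, scan the earlier steps backwards. If the set of a scanned move meets the set of some tree node, attach the move as a child of a deepest such node, breaking ties by a fixed rule.

The resulting tree is *proper*: the set of each child meets that of its parent, and the sets at any one depth are disjoint. If $x$ is a tree node and $e\in S(x)$, then the steps before $x$ that involve $e$ are exactly the deeper tree nodes containing $e$. So the tree determines, for each of its nodes $x$:

- the table entries held by the variables of $x$ when $x$ was selected;
- the number $i_x$ for which $x$ was the $i_x$-th step with its label.

In particular, different steps have different witness trees, and different nodes of one tree use different table entries.

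Fix a proper tree $T$ and condition on the table. Let $q_x$ be the value of $Q_x$ on the entries prescribed for $x$. For $T$ to occur, the $i_x$-th step with the label of $x$ must find those entries current and must select $x$. Given the past, this selection has probability at most $\min(1,q_x)$, because the label is violated. These requirements concern distinct steps, each of which can be recognised before its selection is made. Hence they all hold with probability at most $\prod_xq_x$. Averaging over the table, $T$ occurs with probability at most its *weight* $\prod_xp_x$.

We claim that the proper trees with root $B$ have total weight at most $(1+\eta)^{|S(B)|}p_B$. We use induction on a bound on the height. Assign each child of the root to the first element it shares with $S(B)$; distinct children receive distinct elements. By induction and (4), the subtrees that can be assigned to a given element have total weight at most $\eta$. So each element contributes a factor of at most $1+\eta$, and the claim follows. Summing (4) over the labels now bounds the expected number of steps.

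For the last assertion, append a dummy final step whose set consists of the variables of $Y$. Its witness tree $T$ determines their final table entries, which no other node of $T$ uses. The argument above bounds the contribution of $T$ to the final expectation of $Y$ by $\mathbb EY\prod_{x\ne\mathrm{root}}p_x$. These bounds sum to at most $(1+\eta)^l\,\mathbb EY$. □

We can now prove the rounding theorem.

**THEOREM 4.2.** *Let $\pi$ be a routing with loads $f$ in an acyclic network of depth at most $H$, and let $b_v\ge f(v)$ be a positive integer for each free node $v$. Let $c_j$, $j\in J$, be resources with usages $\ell_j$ under $\pi$. Suppose that $\sum_jc_j(P)\le\Delta$ for every path $P$, where $\Delta\ge1$. For $0<\epsilon\le1$, a randomised algorithm finds a routing in which each free node $v$ sends $2b_v$ equal shares, each along one arc, such that:*

*(i) every resource $c_j$ has usage at most $(1+\epsilon)\ell_j+O\big(\epsilon^{-1}\log(H\Delta/\epsilon)\big)$;*

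*(ii) the expected flow on each arc is at most $1+\epsilon$ times its flow under $\pi$.*

*The implied constant is absolute. The expected running time is polynomial in the input size, $1/\epsilon$, $\sum_vb_v$ and $\sum_vr_v$.*

PROOF. Run Phase I, giving the new nodes weight zero in every resource. The doubling of the depth affects only the implied constant. Set $\lambda=\epsilon/10$ and $\eta=\lambda/(2H)$. With $\tau$ and $\Lambda_j$ as in Corollary 3.3, let
$$k_j=\left\lceil\frac{\Lambda_j+\ln(22H\Delta/\lambda^2)}{1-\lambda}\right\rceil,\qquad K_j=\frac{k_j}{\tau}.$$
Since $(1+8\lambda)/(1-\lambda)\le1+\epsilon$, the threshold $K_j$ satisfies the bound in (i).

Phase II repeats the following step while $L_j>K_j$ for some $j$. Take the first such $j$ and draw $k_j$ independent paths, choosing $P$ with probability $x_Pc_j(\mathrm{end}\,P)/L_j$. Every free node on these paths then makes two fresh draws.

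A path is easy to sample. Choose its last node $v$ with probability $c_j(v)F(v)/L_j$ and walk backwards. At a node $w$, stop with probability $r_w/F(w)$, and move to $u$ with probability $F(u)X(u,w)/F(w)$.

This is an instance of the procedure of Lemma 4.1. The variables are the distributions $X(v,\cdot)$ at the free nodes. A move is a tuple $B=(j;P_1,\dots,P_{k_j})$, the set $S(B)$ consists of $j$ and the free nodes on the paths, and
$$Q_B=\prod_{i=1}^{k_j}\frac{x_{P_i}\,c_j(\mathrm{end}\,P_i)}{K_j}.$$
By (1), the values $Q_B$ with label $j$ sum to $(L_j/K_j)^{k_j}$. So $j$ is violated exactly when $L_j>K_j$.

It remains to verify (4). A move with label $j$ has $|S(B)|\le2k_jH$, and hence $(1+\eta)^{|S(B)|}\le e^{\lambda k_j}$. By the choice of $k_j$,
$$e^{\lambda k_j}\,e^{\Lambda_j-k_j}\le\frac{\lambda^2}{22H\Delta}.\tag{5}$$

First consider a label $j$. Using $y\le e^{y-1}$ and Corollary 3.3,
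$$\sum_{B:\,j\in S(B)}p_B=\mathbb E\,(L_j/K_j)^{k_j}\le e^{-k_j}\,\mathbb Ee^{\tau L_j}\le e^{\Lambda_j-k_j}.$$
So (4) follows from (5).

Next consider a free node $v$. If $v\in S(B)$, then one of the $k_j$ paths contains $v$. By (1) and Corollary 3.3,
$$\begin{aligned}\sum_{B:\,j,v\in S(B)}p_B&\le\frac{k_j}{K_j}\,\mathbb E\Big[F(v)h_j(v)(L_j/K_j)^{k_j-1}\Big]\\&\le\tau e^{1-k_j}\,\mathbb E\big[F(v)h_j(v)e^{\tau L_j}\big]\\&\le\frac{11}{\lambda}\,\mathbb E[h_j(v)]\,e^{\Lambda_j-k_j}.\end{aligned}$$
The hypothesis on paths gives $\sum_jh_j(v)\le\Delta$. Multiply by $e^{\lambda k_j}$, sum over $j$ and apply (5). The left side of (4) is then at most
$$\frac{11}\lambda\cdot\Delta\cdot\frac{\lambda^2}{22H\Delta}=\eta .$$

Thus Phase II stops after at most $\eta|J|$ steps in expectation, and then (i) holds. Each step takes polynomial time, as $\ell_j\le\sum_vr_v$. Finally, the flow on an arc is a sum of terms $x_P$, each depending on at most $H$ variables. Since $(1+\eta)^H\le1+\epsilon$, Lemma 4.1 gives (ii). □

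**COROLLARY 4.3.** *For $d\ge2$ and $0<\epsilon\le1$,*
$$\gamma(d,H)\le1+\epsilon+O\!\left(\frac{\log(H/\epsilon)}{\epsilon d}\right).$$
*A routing within this bound can be found in expected time polynomial in the input size and $1/\epsilon$. For $d=2$ it is halfluent.*

PROOF. We may assume $d\le n$. Scale the demands so that the optimal fractional congestion is $b=\lfloor d/2\rfloor$. Apply Theorem 4.2 with every $b_v=b$, with the resources $\mathbf 1_v$ for $v\in V$, and with $\Delta=H$. Then divide by $b\ge d/3$. □

## 5. A MATCHING LOWER BOUND

We now show that the logarithm is necessary for every fixed $d$. In our example it is enough to deny each free node a single one of its arcs.

**THEOREM 5.1.** *For each $d\ge1$ there is a constant $C_d=(2d)^{O(d)}$ with the following property. For every power of two $M\ge2$, there is an acyclic network with at most $2^{C_dM}$ nodes and total demand $M$ such that:*

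*(i) each free node has outdegree $d+1$, and each rigid node has one outgoing arc or splits equally over two;*

*(ii) some fractional routing has congestion one;*

*(iii) every $d$-furcated routing has congestion at least $M/2$.*

The network is made of nested *boxes*. Each box contains $d+1$ smaller boxes in series, and a free node that sends a little traffic around them. Almost all of the traffic that bypasses the $i$-th smaller box is due to the $i$-th arc of the free node. To arrange this for every $i$ at once, we let the bypasses decrease geometrically in size. Whichever arc is dropped, some smaller box loses nearly all of its bypass.

PROOF. Put $D=d+1$ and $M=2^m$. For $1\le k\le m$, let $\theta_k$ be the power of two with
$$8Dk^2\le1/\theta_k<16Dk^2 .$$
For now we allow arbitrary ratios at rigid nodes. We also allow certain rigid nodes, called *hubs*, to have load up to $M$. Both allowances are removed at the end.

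**The boxes.** For $0<s\le M$ we define a box $B(s)$ with one entry and one exit. All flow that enters a box leaves through its exit. If $s\le1$, the box is a single rigid node, called a *test node*.

If $s>1$, its *stage* is the integer $k$ with $M/2^k<s\le M/2^{k-1}$. Write $\theta=\theta_k$ and $p=2^{k-1}/M$, so that $\frac12<ps\le1$. For $a,i\in\{1,\dots,D\}$ define
$$\beta_a(i)=\begin{cases}\theta^{i-1}&\text{if }a=i,\\ \theta^{i}&\text{if }a\ne i,\end{cases}$$
and put $\beta_a(0)=1$ and $\beta_a(D+1)=0$. Each sequence $\beta_a$ is non-increasing. Let
$$\delta_i=\frac{ps}{D}\sum_{a=1}^D\beta_a(i),\qquad\text{so that}\qquad \frac{\theta^{i-1}}{2D}\le\delta_i\le1<s.\tag{6}$$

The box $B(s)$ consists of an entry hub, a free node $v$, rigid nodes $y_1,\dots,y_D$, hubs $w_1,\dots,w_{D+1}$, and disjoint boxes $B_i=B(s-\delta_i)$ for $1\le i\le D$. Its exit is $w_{D+1}$. They are connected as follows.

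1. The entry sends a fraction $p$ of its load to $v$ and the rest to $w_1$.
2. The node $v$ has an arc to each $y_a$.
3. The node $y_a$ sends a fraction $\beta_a(i-1)-\beta_a(i)$ to $w_i$, for $1\le i\le D+1$.
4. For $i\le D$, the hub $w_i$ sends everything to the entry of $B_i$, and the exit of $B_i$ sends everything to $w_{i+1}$.

Thus a fraction $\beta_a(i)$ of the load of $y_a$ bypasses $B_i$, and all other flow in $B(s)$ passes through $B_i$. The network is $B(M)$, with demand $M$ at its entry and with its exit as the sink.

Consider any chain of nested boxes, each lying directly inside the one before. Along the chain the parameter $s$ decreases by the amounts $\delta_i$ and stays positive. Hence
$$\text{the decrements made by the stage-}k\text{ boxes of a chain sum to at most }M/2^{k-1}.\tag{7}$$
By (6), each of these decrements is at least $\theta_k^d/(2D)$. So the recursion terminates, and its depth is at most
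$$T=\sum_{k=1}^m\frac M{2^{k-1}}\cdot2D\,(16Dk^2)^d\le M\,(2d)^{O(d)}.$$
Here we used $k^{2d}\le4^d(2d)!\,e^{k/2}$ and $\sqrt e<2$.

**The fractional routing.** Let every free node split equally. Suppose that $B(s)$ receives exactly $s$ units. Then its free node has load $ps\le1$, and $B_i$ receives exactly $s-\delta_i$ units. By induction, every box receives exactly its parameter. In particular, every node other than a hub has load at most one.

**The $d$-furcated routings.** Fix such a routing. We follow a chain from $B(M)$ down to a test node. In the current box, choose an $i$ for which the arc $(v,y_i)$ is unused, and descend into $B_i$.

Every used arc $(v,y_a)$ has $\beta_a(i)=\theta^i$. So, whatever ratios $v$ has chosen, the fraction of the box's inflow that bypasses $B_i$ is exactly $p\theta^i$. By (6),
$$p\theta^i\le2D\theta\cdot p\,\delta_i .$$
By (7), these fractions sum to at most $2D\theta_k\le1/(4k^2)$ over the stage-$k$ boxes of the chain. The test node at the end of the chain therefore has load at least
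$$M\Big(1-\sum_{k\ge1}\frac1{4k^2}\Big)>\frac M2 .$$

**Removing the allowances.** All in-neighbours of a hub are rigid. Replace each hub by $M$ copies with the same outgoing ratios, and divide its demand and each incoming arc equally among the copies. Under any routing, each copy has load at most one and all other loads are unchanged.

Every rigid ratio is now a multiple of $1/N$, where $N=M^2\theta_m^{-D}$ is a power of two. Replace the outgoing arcs of each rigid node by a complete binary tree of equally splitting rigid nodes with $N$ leaves. Join each leaf to one former out-neighbour, in the numbers dictated by the old ratios. No node of the tree carries more than its root, and the old loads are unchanged.

Properties (i)–(iii) now hold. There are at most $D^{T+1}$ boxes, each with at most $2D+3$ nodes of its own before the replacements. Hence $n\le D^{T+1}(2D+3)\cdot2MN$, and so $\log_2n\le M(2d)^{O(d)}$. □

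**COROLLARY 5.2.** *For all $d\geq 1$ we have $\gamma(d,H)\ge(\log_2H)/(4C_d)$. Hence $\gamma(d,H)=\Theta(\log H)$ for every fixed $d\ge2$. Moreover, $\gamma(1,H)\ge H$.*

PROOF. If $\log_2H<2C_d$, the first bound is trivial. Otherwise apply Theorem 5.1 with the largest power of two $M\le(\log_2H)/C_d$. The network has at most $H$ nodes, and so has depth at most $H$. The matching upper bound is Corollary 4.3.

For $d=1$ we use the example of [7]. Take a complete $k$-ary out-tree with $H$ levels and no rigid nodes. The root has demand $1$ and every other node has demand $1-1/k$. Equal splitting has congestion one. In a confluent routing, the path leaving the root ends with load $1+(H-1)(1-1/k)$. Now let $k\to\infty$. □

We remark that no logarithmic upper bound holds if rigid nodes may form cycles. Let a free node with unit demand have $k$ rigid out-neighbours. Each of them sends a fraction $1/k$ of its load to a private sink and recirculates the rest around a private rigid 2-cycle. Equal splitting has congestion one, but every $d$-furcated routing has congestion at least $k/d$.

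## 6. DECISION PROCESSES AND MULTIPLE SINKS

Consider a Markov decision process with finitely many states and actions and with horizon $H$. The *peak occupancy* of a policy is the largest probability of being in a given state at a given time.

**THEOREM 6.1.** *If some Markov policy has peak occupancy $\rho$, then there is a Markov policy of peak occupancy $O(\rho\log H)$ that, at each state and time, tosses a fair coin between two (possibly equal) actions. For every fixed $d$, there are processes in which every Markov policy using at most $d$ actions at each state and time loses a factor $\Omega(\log H)$.*

PROOF. Make a free node for each state and time, and a rigid node for each state, action and time. The action nodes at the last time are sinks. The depth is at most $2H$. Take the initial distribution divided by $\rho$ as the demand. Now apply Theorem 4.2 with $b_v=1$ and $\epsilon=1$, using the indicators of the free nodes as resources.

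For the lower bound, take the network of Theorem 5.1. Subdivide arcs and extend sinks by paths so that it becomes layered, with the same depth and with all demand in the first layer. Regard the nodes as states. A free node has one deterministic action for each arc, and every other node has a single action. Let the initial distribution be $r/M$. Peak occupancy $1/M$ is attainable, but with $d$ actions per state it is at least $\frac12$. □

Finally, we return to ordinary flows. Take an arbitrary digraph with no rigid nodes and any number of destinations, together with a fractional flow to each destination. After cancelling cycles, each of these flows has acyclic support. Let $H\le n$ bound the depths of the supports. Let $f_i(v)$ be the amount that $v$ forwards towards destination $i$, and let $f(v)=\sum_if_i(v)$ be the load of $v$.

**THEOREM 6.2.** *For any $U>0$ and $0<\epsilon\le1$, there is a random routing of the same demands in which each node $v$ forwards its traffic for destination $i$ in $2\lceil f_i(v)/U\rceil$ equal shares, each along one arc. The load of every node $v$ is always at most*
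$$(1+\epsilon)f(v)+O\big(U\epsilon^{-1}\log(H/\epsilon)\big).$$
*For any nonnegative arc costs, the expected cost is at most $1+\epsilon$ times the fractional cost.*

PROOF. Scale so that $U=1$, and form the disjoint union of the supports. For each original node $v$, define a resource that gives weight one to every non-sink copy of $v$. A path meets at most one such copy, and we may take $\Delta=H$. Now apply Theorem 4.2. □

In particular, a multi-sink flow of congestion one can be made halfluent for every destination with congestion $O(\log H)$, however many destinations there are. For non-uniform capacities with minimum $u_{\min}$, choosing $U=\epsilon^2u_{\min}/\log(H/\epsilon)$ turns a feasible flow into one that respects every capacity within a factor $1+O(\epsilon)$.

## 7. CONCLUSION

In acyclic networks with rigid nodes, the congestion gap of $d$-furcated flows is $\Theta(\log H)$ for every fixed $d\ge2$, and halfluent flows attain this order. Three questions remain open.

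First, our bounds do not match when $d$ grows with $H$. A constant gap requires $d=\Omega(\log\log H/\log\log\log H)$, and $d=O(\log H)$ suffices. Where is the threshold?

Second, is the confluent gap with rigid nodes polylogarithmic in $n$? The trees showing $\gamma(1,H)\ge H$ are exponentially large, so they do not exclude this.

Third, our algorithm does not recover the constant bound of [7] when all nodes are free. Can $\log H$ be replaced by $\log(R+2)$, where $R$ is the largest number of rigid nodes on a path?
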